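# Global convergence of modified multiplicative updates for nonnegative matrix factorization: a proof without auxiliary functions

Claude

*Autonomous unpublished manuscript*

**Abstract** The multiplicative updates of Lee and Seung are standard methods for nonnegative matrix factorization. Takahashi and Hibi proved that they become globally convergent when each variable is truncated from below at a positive constant: the iterates have a convergent subsequence, and every such subsequence tends to a stationary point. Their proof, like the later proofs known to us, constructs and minimizes an auxiliary function. In this paper, we give a short proof that needs neither an auxiliary function nor convexity. It uses only that the multiplier of the update is order-reversing and homogeneous of degree $-1$ in the factor being updated. If all entries of that factor travel to their new values at the same logarithmic speed, then each moves against its partial derivative until it arrives. This argument covers the Euclidean distance and the I-divergence at once, for every nonnegative data matrix.

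**Keywords** Nonnegative matrix factorization · Multiplicative update · Global convergence · Order-reversing mapping

## 1 Introduction

In nonnegative matrix factorization (NMF), one seeks nonnegative matrices $W$ and $H$ whose product is close to a given nonnegative matrix $V$. The error is most often measured by the Euclidean distance or the I-divergence. For these two measures, Lee and Seung [6] gave update rules that multiply each variable by an explicit ratio and never increase the error.

These ratios can be undefined on the boundary of the nonnegative orthant, which is an obstacle to convergence analysis. Gillis and Glineur [3] therefore proposed to raise to $\varepsilon$ any value that falls below a fixed $\varepsilon>0$. Takahashi and Hibi [11] established global convergence of the resulting updates for both error measures. Their proof verifies the hypotheses of Zangwill's theorem [13] through seven lemmas for each measure, most of which concern auxiliary functions, that is, tight upper bounds on the error. Later treatments [4,5,12] handle many error measures together, but they too are built on auxiliary functions.

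The purpose of this paper is to prove the theorem of Takahashi and Hibi without that construction. We join the old value of a factor to its new value by an explicit path, and read the signs of the partial derivatives along the path from the update formula. The proof consists of this one lemma and a standard limit argument, which we write out. It invokes no result beyond elementary calculus.

Section 2 recalls the updates. Section 3 states the convergence theorem, deduces finite termination, and compares our argument with earlier ones. Section 4 contains the proof, and Section 5 concludes.

## 2 Nonnegative matrix factorization and multiplicative updates

Let $V$ be a nonnegative $n\times m$ matrix, and let $W$ and $H$ be positive matrices of sizes $n\times r$ and $r\times m$. Inequalities, maxima and minima of matrices or vectors are taken entrywise. Throughout, $f$ denotes either of the error functions

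$$
f_{\mathrm E}(W,H)=\sum_{i,j}\bigl(V_{ij}-(WH)_{ij}\bigr)^2, \tag{1}
$$

$$
f_{\mathrm D}(W,H)=\sum_{i,j}\left\{V_{ij}\log\frac{V_{ij}}{(WH)_{ij}}-V_{ij}+(WH)_{ij}\right\}, \tag{2}
$$

where $0\log 0=0$. In both cases, the $(i,j)$ summand is nonnegative and tends to infinity as $(WH)_{ij}\to\infty$.

The updates of Lee and Seung multiply $H_{aj}$ by $R_{aj}(W,H)$ and then $W_{ia}$ by $Q_{ia}(W,H)$. For the Euclidean distance, the multipliers are

$$
R_{aj}=\frac{(W^TV)_{aj}}{(W^TWH)_{aj}},\qquad
Q_{ia}=\frac{(VH^T)_{ia}}{(WHH^T)_{ia}}, \tag{3}
$$

and for the I-divergence they are

$$
R_{aj}=\frac{\sum_i W_{ia}V_{ij}/(WH)_{ij}}{\sum_i W_{ia}},\qquad
Q_{ia}=\frac{\sum_j H_{aj}V_{ij}/(WH)_{ij}}{\sum_j H_{aj}}. \tag{4}
$$

Differentiating (1) and (2) gives

$$
\frac{\partial f}{\partial H_{aj}}=P_{aj}\,(1-R_{aj}),\qquad P_{aj}>0, \tag{5}
$$

where $P_{aj}=2(W^TWH)_{aj}$ and $P_{aj}=\sum_iW_{ia}$, respectively.

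Replacing $(V,W,H)$ by $(V^T,H^T,W^T)$ leaves $f$ unchanged and turns $R$ into $Q^T$. Whatever we prove about the update of $H$ therefore holds for the update of $W$ as well.

## 3 Modified multiplicative updates and their global convergence

### 3.1 Euclidean distance and I-divergence

Fix $\varepsilon>0$. With the multipliers (3) or (4), the modified update rule is¹

$$
\begin{aligned}
H^{k+1}_{aj}&=\max\bigl(H^k_{aj}\,R_{aj}(W^k,H^k),\ \varepsilon\bigr),\\
W^{k+1}_{ia}&=\max\bigl(W^k_{ia}\,Q_{ia}(W^k,H^{k+1}),\ \varepsilon\bigr).
\end{aligned} \tag{6}
$$

The associated optimization problem is

$$
\text{minimize } f(W,H)\quad\text{over}\quad X=\{(W,H)\mid W\ge\varepsilon,\ H\ge\varepsilon\}. \tag{7}
$$

A point of $X$ is *stationary* if it satisfies the Karush–Kuhn–Tucker conditions

$$
\frac{\partial f}{\partial\xi}\ge0,\qquad (\xi-\varepsilon)\frac{\partial f}{\partial\xi}=0
\qquad\text{for every entry $\xi$ of $W$ and $H$.} \tag{8}
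$$

The following statement contains Theorems 1 and 3 of [11]. It is assumed there that $V$ has no zero row or column, but we do not need this.

**Theorem 1** *Let $f=f_{\mathrm E}$ with the multipliers (3), or $f=f_{\mathrm D}$ with the multipliers (4). For every $(W^0,H^0)\in X$, the sequence defined by (6) stays in $X$ and has a convergent subsequence. Each of its convergent subsequences tends to a stationary point of (7).*

We prove this in Section 4.

¹ One denominator of the update of $W$ in [11, Eq. (17)] is printed with $H^k$. We read it as $H^{k+1}$, in agreement with Eq. (4) of that paper and with the mapping analyzed in its Section 4.2.

### 3.2 Finite termination

Given $\delta_1,\delta_2>0$, the stopping criterion of [11] asks that every entry $\xi$ of $W$ and $H$ satisfy

$$
\frac{\partial f}{\partial\xi}\ge-\delta_1
\qquad\text{and}\qquad
\left(\frac{\partial f}{\partial\xi}\le\delta_1\ \text{ or }\ \xi-\varepsilon\le\delta_2\right). \tag{9}
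$$

Theorems 2 and 4 of [11] follow from Theorem 1 by continuity, as they do in that paper.

**Theorem 2** *In the setting of Theorem 1, the iterate $(W^k,H^k)$ satisfies (9) for some $k\ge1$.*

*Proof* A stationary point satisfies (9) with strict inequalities. Since $\nabla f$ is continuous, (9) holds in a neighborhood of that point. By Theorem 1, infinitely many iterates lie in one such neighborhood. □

### 3.3 Related works

Gillis and Glineur [3] proved monotonicity of (6) for the Euclidean distance and related its limits to stationary points. Takahashi and Hibi [11] obtained Theorem 1 from the two auxiliary functions of Lee and Seung. One is justified by a positive semidefiniteness argument, and the other by concavity of the logarithm. Takahashi *et al.* [12] extended the result to a large class of update rules. Zhao and Tan [14] used auxiliary functions and compact sublevel sets to study regularized problems without the truncation.

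The simplest earlier route to Theorem 1 that we know starts from the auxiliary function in the form given by Févotte and Idier [1]. If $d(V_{ij},(WH)_{ij})$ denotes the summand of $f$, this function is

$$
G(H',H)=\sum_{i,j,a}\frac{W_{ia}H_{aj}}{(WH)_{ij}}\;
d\!\left(V_{ij},\,(WH)_{ij}\frac{H'_{aj}}{H_{aj}}\right).
$$

Having found $G$, one proceeds as follows.

1. Show that $G(H',H)\ge f(W,H')$, using convexity of $d$ and Jensen's inequality.
2. Check that the two sides have equal values and equal gradients at $H'=H$.
3. Minimize $G$ over $H'\ge\varepsilon$ and identify the result with (6).
4. Show, by strict convexity, that this minimizer is unique.
5. Bound the iterates and pass to the limit, for example with the block successive upper-bound minimization theorem of Razaviyayn *et al.* [9].

Hood and Schein [5] and Leplat [8] follow this scheme for more general models, and Hien *et al.* [4] develop a version with extrapolation. In our proof, Lemma 1 replaces the function $G$ together with steps 1–4. The assumption on the rows and columns of $V$, which [11] uses for strict convexity, disappears with them. We claim no novelty for step 5, where we use the usual argument behind Zangwill's theorem.

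The ingredients of Lemma 1 also have precedents. Identity (5) is the familiar gradient splitting by which multiplicative updates are derived heuristically [1]. The passage from order and homogeneity to inequality (11) below is the standard proof of nonexpansiveness in Thompson's metric [7]. A strict form of that inequality is known in power control as two-sided scalability [10]. In one variable, Gillis [2] showed by a computation with coefficients that certain multiplicative updates never jump over a root of a polynomial. The step that we have not seen elsewhere is the use of a path to turn (11) into descent when all variables change simultaneously.

## 4 Proof of Theorem 1

Let $A_H:X\to X$ be the mapping that updates $H$ as in (6) and keeps $W$. Let $A_W:X\to X$ be the one that updates $W$ and keeps $H$. Both are continuous, because all denominators in (3) and (4) are positive on $X$. One iteration of (6) is $A=A_W\circ A_H$.

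### 4.1 Strict descent

**Lemma 1** *Each of the mappings $A_H$ and $A_W$ strictly decreases $f$ at every point of $X$ that it does not fix.*

*Proof* By transposition, it suffices to treat $A_H$. Fix $W$, omit it from the notation, and regard $r\times m$ matrices as vectors indexed by $\mu=(a,j)$. In both (3) and (4), the matrix $H$ enters $R$ only through denominators that are linear forms in $H$ with nonnegative coefficients. Hence, for positive vectors $x,x'$ and $t>0$,

$$
x\le x'\ \Longrightarrow\ R(x)\ge R(x'),\qquad\qquad R(tx)=R(x)/t. \tag{10}
$$

Let $x\ge\varepsilon$, let $y_\mu=\max(x_\mu R_\mu(x),\varepsilon)$, and suppose that $y\ne x$. For $t\ge1$, clip $y$ to the box between $x/t$ and $tx$:

$$
z(t)=\min\bigl(\max(y,\,x/t),\ tx\bigr).
$$

This path is continuous and starts at $z(1)=x$. Its $\mu$-th coordinate reaches $y_\mu$ at time $t_\mu=\max(y_\mu/x_\mu,\,x_\mu/y_\mu)$ and then stays there. Thus $z(T)=y$ for $T=\max_\mu t_\mu>1$. Since $x/t\le z(t)\le tx$, (10) gives

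$$
R(x)/t\ \le\ R(z(t))\ \le\ t\,R(x). \tag{11}
$$

Take $t\in(1,T)$ different from every $t_\mu$. Each index $\mu$ falls into one of three cases.

1. $y_\mu>tx_\mu$. Here $z_\mu'(t)=x_\mu>0$. Since $y_\mu>\varepsilon$, we have $R_\mu(x)=y_\mu/x_\mu>t$. So $R_\mu(z(t))>1$ by (11), and $\partial_\mu f(z(t))<0$ by (5).
2. $y_\mu<x_\mu/t$. Here $z_\mu'(t)=-x_\mu/t^2<0$, and $R_\mu(x)\le y_\mu/x_\mu<1/t$. So $R_\mu(z(t))<1$ by (11), and $\partial_\mu f(z(t))>0$ by (5).
3. $x_\mu/t<y_\mu<tx_\mu$. Here $z_\mu'(t)=0$.

Because $t<T$, some index is in case 1 or 2. Therefore

$$
\frac{\mathrm d}{\mathrm dt}f(z(t))=\sum_\mu \partial_\mu f(z(t))\,z_\mu'(t)<0 .
$$

This holds at all but finitely many points of $[1,T]$, and $f(z(t))$ is continuous. Hence $f(y)<f(x)$. □

### 4.2 Passage to the limit

*Proof of Theorem 1* Write $Z^k=(W^k,H^k)$. These points lie in $X$ by (6). By Lemma 1, the nonnegative sequence $f(Z^k)$ is nonincreasing, so it has a limit $c$.

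Every summand of $f(Z^k)$ is at most $f(Z^0)$, so the entries of $W^kH^k$ have an upper bound $M$ independent of $k$. Then $W^k_{ia}H^k_{aj}\le M$, and both factors lie in $[\varepsilon,M/\varepsilon]$. Thus $\{Z^k\}$ has a convergent subsequence.

Let $Z^{k_l}\to Z=(W,H)\in X$ be any convergent subsequence. By continuity,

$$
f(A(Z))=\lim_{l\to\infty}f(Z^{k_l+1})=c=f(Z).
$$

Both inequalities in $f(A_W(A_H(Z)))\le f(A_H(Z))\le f(Z)$ are therefore equalities. Lemma 1 gives first $A_H(Z)=Z$ and then $A_W(Z)=Z$.

The first of these equations says that $H_{aj}=\max(H_{aj}R_{aj}(Z),\varepsilon)$ for all $a,j$. Hence $R_{aj}(Z)\le1$, with equality whenever $H_{aj}>\varepsilon$. By (5), this is (8) for the entries of $H$. By transposition, the second equation gives (8) for the entries of $W$. So $Z$ is stationary. □

## 5 Conclusion

We have proved the global convergence theorems of Takahashi and Hibi, and with them finite termination, from a single descent lemma. That lemma uses the error function only through the sign rule (5) and the two properties (10), which can be read from the formulas. This is why the Euclidean distance and the I-divergence need no separate treatment, and why no upper bound on either has to be constructed.
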